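\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand\FF{\mathbb{F}}
\newcommand\CC{\mathbb{C}}
\newcommand\DD{\mathbb{D}}
\newcommand\cA{\mathcal{A}}
\newcommand\cD{\mathcal{D}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cS{\mathcal{S}}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\adj{adj}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Span{span}

\title{The Number of Irreducible Matrices\\ with Prescribed AMPD Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

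\begin{document}
\maketitle

\begin{abstract}
Bultheel, Cruz-Barroso and Lasarow showed that the spectrum of $AM+D$, with $A$ and $D$ diagonal and $M$ a product of $n$ elementary $2\times2$ factors, survives every reordering of the factors. This gives up to $2^{n-1}$ matrices of size $n+1$ that no choice of $A$ and $D$ can distinguish, that is, matrices with equal principal minors. We determine how far this phenomenon can go. For an irreducible matrix of size $n+1$ over any field, the number of matrices with the same principal minors, up to diagonal similarity, is a product $(\ell_1+1)!\cdots(\ell_r+1)!$ with $\ell_1+\dots+\ell_r\le n-1$. Every such product occurs, over $\CC$ even for a unitary matrix, so the maximum is $n!$. For irreducible products of elementary factors we list all these matrices. The reorderings exhaust them if and only if no inner factor is antidiagonal. For block irreducible complex matrices with $n+1$ block rows and block diagonal $D$, the bound $n!$ still holds.
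\end{abstract}

\section{Introduction}

Multiplication by $z$ on the unit circle is represented by a Hessenberg matrix in a basis of orthogonal polynomials, and by a five-diagonal CMV matrix in a basis of orthogonal Laurent polynomials \cite{CMV}. The two matrices are products of the same elementary factors $G_1,G_2,\dots$, taken in different orders. The other orders give the snake-shaped matrices of Cruz-Barroso and Delvaux~\cite{CD}. For orthogonal rational functions (ORF), Vel\'azquez \cite{Vel} found that one has to apply a matrix M\"obius transform, in which the poles enter through a diagonal matrix.

Bultheel, Cruz-Barroso and Lasarow \cite{BCL} allowed the poles to lie on either side of the circle. They saw that reflecting a pole changes the order of the factors but not the rational Szeg\H{o} quadrature formula. From this they extracted a theorem of linear algebra \cite[Section~11]{BCL}. If $M$ is a product of $G_1,\dots,G_n$ and $A$, $D$ are diagonal, then the spectrum of the ``AMPD matrix'' $AM+D$ is the same for all orders of the factors. There are at most $2^{n-1}$ different products, each of size $n+1$. Two questions remain. Is reordering the only way to change such a product without changing any of these spectra? And can some other matrix of size $n+1$ be changed in more ways?

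Two complex matrices have the same AMPD spectra precisely when they have the same principal minors. Diagonal similarities preserve these minors, and in a reducible matrix a whole block can be altered at will. So the quantity of interest is, for an irreducible $M$, the number $N(M)$ of diagonal similarity classes of matrices with the principal minors of $M$.

Such matrices have a literature of their own. Engel and Schneider \cite{ES} treated symmetric $M$, for which $N(M)=1$. Hartfiel and Loewy \cite{HL} and Loewy \cite{Loe} proved that $N(M)\le2$ if $M$ has no cut, a cut being a partition of the indices into two sets of at least two elements for which both off-diagonal blocks have rank one. Al~Ahmadieh and Vinzant \cite{AV} related the problem to factorizations of Rayleigh differences, and Al~Ahmadieh \cite{AA} showed that transposing one side of a cut preserves the minors. The strongest general result is due to Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR}: any two irreducible matrices with equal principal minors are joined by a short chain of such cut-transposes, up to diagonal similarity and transposition. They also point out that two cyclic permutation matrices have equal principal minors and may have no cut in common. Thus the available moves change along the chain, and their theorem does not tell how many matrices can be reached. Algorithms that build on it are given in \cite{ACGGRS}, and orthogonal projections are studied in \cite{Vil}. The closest counting result that we know is Pemmasani's \cite{Pem}, who shows that the number of irreducible Markov generators with a given stationary occupation law is a power of two.

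In this paper we find all possible values of $N(M)$. For irreducible matrices of size $n+1$ over any field, they are the numbers
\begin{equation}\label{eq:values}
(\ell_1+1)!\,(\ell_2+1)!\cdots(\ell_r+1)!,\qquad r\ge0,\quad \ell_j\ge1,\quad \ell_1+\dots+\ell_r\le n-1.
\end{equation}
For example, the values in size $5$ are $1,2,4,6,8,12,24$. So the $2^{n-1}$ of \cite{BCL} can be raised to $n!$ and no further. It is elementary that a cycle attains $n!$. To our knowledge the upper bound, the list \eqref{eq:values} and the description of the extremal matrices are new.

For the irreducible products of \cite{BCL} we write down every matrix with the same AMPD spectra. In the unitary case the reorderings are the only ones, up to diagonal similarity, if and only if the Szeg\H{o} parameters $\delta_2,\dots,\delta_{n-1}$ are all nonzero. A maximal string of $\ell-1$ zeros among them replaces a factor $2^\ell$ in the count by $(\ell+1)!$.

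Induction along a common cut is already the strategy of \cite{CGGR}, in the spirit of Cunningham's decomposition of digraphs \cite{Cun}. Factoring the entries of an adjugate is a technique of \cite{AV,AA}. Our new step is to decompose the polynomial $\det(M+X)$, which all the matrices in question share, and to identify the one algebraic form that can prevent a decomposition of the polynomial from being a cut of all of them. The answer resembles the count of the transitive orientations of a graph that comes from Gallai's work, see \cite{Gal} and \cite[Chapter~5]{Gol}.

The paper is organized as follows. Section~\ref{sec:not} fixes notation and states Loewy's theorem, the only deep result that we quote. Section~\ref{sec:split} compares decompositions of the polynomial with cuts, and Section~\ref{sec:count} derives the upper bound. Products of elementary factors are treated in Section~\ref{sec:prod}, where we also realize all values \eqref{eq:values}. Section~\ref{sec:orf} returns to the unitary matrices of ORF theory, and Section~\ref{sec:block} deals with block diagonal $D$.

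\section{Notation and basic facts}\label{sec:not}

Until Section~\ref{sec:orf}, $\FF$ is an arbitrary field. The rows and columns of a matrix $M$ are indexed by a set $\Omega$ with $n+1\ge2$ elements. We write $M[S,T]$ for a submatrix and $M[S]=M[S,S]$. The digraph of $M$ has an arc $i\to j$ when $M_{ij}\ne0$, and $M$ is \emph{irreducible} if this digraph is strongly connected. A \emph{cut} of $M$ is a partition $(S,T)$ of $\Omega$ with $|S|,|T|\ge2$ such that $M[S,T]$ and $M[T,S]$ have rank at most one.

With indeterminates $X=\diag(x_i)_{i\in\Omega}$ and $x_S=(x_i)_{i\in S}$, put
\[
f_M=\det(M+X)=\sum_{J\subset\Omega}\det M[J]\prod_{i\notin J}x_i .
\]
This polynomial is \emph{multiaffine}, meaning that it has degree at most one in each variable, and it involves every variable. Let $\cF(M)$ be the set of diagonal similarity classes of matrices $M'$ with $f_{M'}=f_M$, and let $N(M)=|\cF(M)|$. We do not identify a matrix with its transpose. For diagonal $A$ and $D$,
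\begin{equation}\label{eq:ampd}
\det(AM+D)=\sum_{J\subset\Omega}\det M[J]\prod_{i\in J}A_{ii}\prod_{i\notin J}D_{ii}.
\end{equation}
Hence, over $\CC$, we have $f_{M'}=f_M$ if and only if $AM'+D$ and $AM+D$ have the same eigenvalues for all diagonal $A$ and $D$. Eigenvalues are always counted with multiplicity.

Let $g$ be a nonzero multiaffine polynomial and $i\ne j$. Write $g=g_{00}+g_{10}x_i+g_{01}x_j+g_{11}x_ix_j$ with coefficients free of $x_i,x_j$, and define the Rayleigh difference
\[
\Delta_{ij}g=g_{10}g_{01}-g_{00}g_{11}=\partial_ig\,\partial_jg-g\,\partial_i\partial_jg .
\]
We say that $g$ \emph{separates} $i$ and $j$ if no irreducible factor of $g$ involves both $x_i$ and $x_j$. This implies $\Delta_{ij}g=0$.

Let $K=\adj(M+X)$. The entry $K_{ij}$ is multiaffine and free of $x_i$ and $x_j$. By Jacobi's identity for the minors of an adjugate,
\begin{equation}\label{eq:jacobi}
\Delta_{ij}f_M=K_{ij}K_{ji},\qquad\text{and $f_M$ divides every $2\times2$ minor of $K$.}
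\end{equation}

\begin{Lemma}[{\cite[Theorem~1]{HL}, \cite[Lemma~5.1]{AA}}]\label{lem:irr}
$M$ is irreducible if and only if $f_M$ is irreducible. In that case all $K_{ij}$ and all $\Delta_{ij}f_M$ are nonzero.
\end{Lemma}
\begin{proof}
A block triangular form of $M$ factors $f_M$. Let $M$ be irreducible, and let $J$ be the vertex set of a shortest path from $i$ to $j\ne i$. No other path from $i$ to $j$ stays in $J$. So the coefficient of $\prod_{k\notin J}x_k$ in $K_{ij}$ is, up to sign, the product of the entries along the path. Thus $K_{ij}\ne0$, and $\Delta_{ij}f_M\ne0$ by \eqref{eq:jacobi}. Hence $f_M$ separates no pair and is irreducible. Finally $K_{ii}=\partial_if_M\ne0$.
\end{proof}

The next theorem is \cite[Theorem~1]{Loe} for size at least four and \cite[Theorem~3]{HL} for smaller sizes, where there are no cuts.

\begin{Theorem}[Hartfiel--Loewy, Loewy]\label{thm:loewy}
If $M$ is irreducible and has no cut, then every $M'$ with $f_{M'}=f_M$ is diagonally similar to $M$ or to $M^{\top}$.
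\end{Theorem}

We also need the rational AMPD (RAMPD) matrices of \cite{BCL}. The following invariance is essentially contained in \cite[Sections~2 and~3]{AV}.

\begin{Lemma}\label{lem:moebius}
Let $A,B,C,D$ be diagonal, with $AD-BC$ and $BM+D$ invertible. The RAMPD transform $R=(AM+C)(BM+D)^{-1}$ satisfies
\begin{equation}\label{eq:moebius}
\det(BM+D)\,f_R=f_M\left(\Bigl(\frac{C_{ii}+D_{ii}x_i}{A_{ii}+B_{ii}x_i}\Bigr)_{i\in\Omega}\right)\prod_{i\in\Omega}(A_{ii}+B_{ii}x_i).
\end{equation}
This transform induces a bijection $\cF(M)\to\cF(R)$, and $R$ is irreducible if and only if $M$ is.
\end{Lemma}
\begin{proof}
Both sides of \eqref{eq:moebius} equal $\det(AM+C+X(BM+D))$. By \eqref{eq:ampd}, $\det(BM+D)$ depends only on $f_M$. So the transform takes all matrices with polynomial $f_M$ to matrices with polynomial $f_R$. It commutes with diagonal similarities and preserves block triangular forms. It acts on the graph $\{(v,Mv)\}$ by the invertible map $(v,y)\mapsto(Dv+By,\,Cv+Ay)$. The inverse of this map is of the same kind and gives the inverse transform.
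\end{proof}

The coefficient of $\prod_ix_i$ on the right of \eqref{eq:moebius} is $\det(BM+D)$, whether or not this vanishes. Thus the invertibility of $BM+D$ can be checked on that side.

\section{Splits and cuts}\label{sec:split}

In this section $M$ is irreducible and $f=f_M$. A \emph{split} of $f$ is a partition $(S,T)$ of $\Omega$ with $|S|,|T|\ge2$ such that
\begin{equation}\label{eq:split}
f=pq+p'q',\qquad p,p'\in\FF[x_S],\quad q,q'\in\FF[x_T]\quad\text{multiaffine}.
\end{equation}
Since $f$ is irreducible and involves all variables, $p$ and $p'$ are linearly independent and coprime, and so are $q$ and $q'$. The plane $\cP=\Span\{p,p'\}$ is spanned by the coefficients of $f$ as a polynomial in $x_T$, so it depends only on the split. The same holds for $\cQ=\Span\{q,q'\}$. In \eqref{eq:split}, each of the two bases determines the other.

Call a basis of $\cP$ \emph{decomposable} if there is a partition of $S$ into nonempty sets $S_1,S_2$ such that each of its two members is a polynomial in $x_{S_1}$ times a polynomial in $x_{S_2}$. Constant factors are allowed. Equivalently, both members separate every $i\in S_1$ from every $i'\in S_2$. The definition for $\cQ$ is the same. The split is \emph{loose} if \eqref{eq:split} holds with both bases decomposable, and \emph{firm} otherwise. These notions refer to $f$ alone.

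\begin{Lemma}\label{lem:two}
Let $(S,T)$ be a split. For distinct $j,j'\in T$, at most two nonzero members of $\cQ$, up to scalars, separate $j$ and $j'$. Up to scalars and order, $\cQ$ has at most one decomposable basis. The same holds for $\cP$.
\end{Lemma}
\begin{proof}
The expression $\Delta_{jj'}(\mu q+\mu'q')$ is a quadratic form in $(\mu,\mu')$ with coefficients in $\FF[x_T]$. Its value at $(p,p')$ is $\Delta_{jj'}f\ne0$. So the form is not zero, and it has at most two zeros on the projective line.

Given two partitions of $T$ into two nonempty sets, some pair $j,j'$ is divided by both. Indeed, the $2\times2$ table of intersections has no empty row or column, so one of its diagonals consists of nonempty sets. The members of two decomposable bases therefore separate a common pair, and the first claim applies.
\end{proof}

The following proposition is the key to the count.

\begin{Proposition}\label{prop:firm}
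A firm split of $f$ is a cut of every matrix $M'$ with $f_{M'}=f$.
\end{Proposition}
\begin{proof}
Every such $M'$ is irreducible, so it is enough to consider $M$. Suppose that the split $(S,T)$ is not a cut of $M$. We show that it is loose. After transposing $M$ if necessary, $M[S,T]$ has rank at least two. We have
\[
(M+X)[S]\,K[S,T]+M[S,T]\,K[T]=0.
\]
Over $\FF(x)$ the matrix $(M+X)[S]$ is invertible, and so is $K[T]$, which is $f$ times the inverse of a Schur complement. Hence $K[S,T]$ has rank at least two. This means that the cross-ratios
\[
\rho(i,i';j,j')=\frac{K_{ij}K_{i'j'}}{K_{ij'}K_{i'j}},\qquad i,i'\in S,\quad j,j'\in T,
\]
are not all equal to $1$.

\emph{Step 1: the entries of $K[S,T]$ factor.} Let $i\in S$ and $j\in T$. By \eqref{eq:split}, the $2\times2$ array of coefficients of $f$ with respect to $x_i,x_j$ is a matrix over $\FF[x_S]$ times a matrix over $\FF[x_T]$. Taking determinants, we see that $K_{ij}K_{ji}=\Delta_{ij}f$ is a polynomial in $x_S$ times a polynomial in $x_T$. By unique factorization,
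\[
K_{ij}=u_{ij}v_{ij},\qquad u_{ij}\in\FF[x_{S\setminus\{i\}}],\quad v_{ij}\in\FF[x_{T\setminus\{j\}}],
\]
with both factors multiaffine and nonzero.

\emph{Step 2: if $\rho(i,i';j,j')\ne1$, then there is a representation \eqref{eq:split} in which $p,p'$ separate $i,i'$ and $q,q'$ separate $j,j'$.} Put
\[
U=u_{ij}u_{i'j'},\qquad U'=u_{ij'}u_{i'j},\qquad V=v_{ij}v_{i'j'},\qquad V'=v_{ij'}v_{i'j}.
\]
Write the split as $f=p_1q_1-p_0q_0$, and set $r=p_0/p_1$ and $s=q_1/q_0$. As $p_0,p_1$ are coprime and at least one of them involves $x_i$, the function $r$ has degree exactly one in $x_i$. Likewise $s$ has degree one in $x_j$. Therefore
\[
\FF(x_S)=\FF(r,x_{S\setminus\{i\}}),\qquad \FF(x_T)=\FF(s,x_{T\setminus\{j\}}).
\]
Both fields embed in the fraction field $L$ of $\FF[x]/(f)$, where $r$ and $s$ become the same element $t$. The $n$ variables other than $x_j$ are algebraically independent in $L$. They generate the same field as the $n$ elements $t$, $x_{S\setminus\{i\}}$, $x_{T\setminus\{j\}}$, so these are algebraically independent too. Consequently $\FF(x_S)\cap\FF(x_T)=\FF(t)$ in $L$.

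By \eqref{eq:jacobi}, $U/U'=V'/V$ in $L$. So there is a rational function $\varphi$ of one variable over $\FF$ with
\[
U/U'=\varphi(r)\ \text{ in }\FF(x_S),\qquad V'/V=\varphi(s)\ \text{ in }\FF(x_T).
\]
It is not constant, since $\rho=\varphi(r)/\varphi(s)\ne1$ in $\FF(x)$. Both $U$ and $U'$ have degree at most one in $x_i$, so $\varphi$ has degree one, say $\varphi(t)=(\kappa t+\lambda)/(\kappa't+\lambda')$. Define
\[
p=\kappa p_0+\lambda p_1,\qquad p'=\kappa'p_0+\lambda'p_1,\qquad
q=\kappa'q_1+\lambda'q_0,\qquad q'=\kappa q_1+\lambda q_0 .
\]
Then $p'q'-pq=(\kappa\lambda'-\lambda\kappa')f$, which is of the form \eqref{eq:split} after rescaling. Moreover $U/U'=p/p'$ and $V/V'=q/q'$ in lowest terms. Hence $p,p',q,q'$ divide $U,U',V,V'$ respectively. Each of $U,U'$ is a polynomial free of $x_i$ times one free of $x_{i'}$, so $p$ and $p'$ separate $i,i'$. In the same way $q$ and $q'$ separate $j,j'$.

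\emph{Step 3: both bases are decomposable.} Fix indices with $\rho(i_1,i_2;j_1,j_2)\ne1$, and let $p,p',q,q'$ be given by Step~2. Put
\[
S_1=\{i\in S\colon K_{ij_1}/K_{ij_2}=K_{i_1j_1}/K_{i_1j_2}\},\qquad S_2=S\setminus S_1,
\]
so that $i_1\in S_1$ and $i_2\in S_2$. For $i\in S_1$ and $i'\in S_2$ we have $\rho(i,i';j_1,j_2)\ne1$, and Step~2 gives a second representation. Its basis of $\cQ$ again separates $j_1,j_2$. By Lemma~\ref{lem:two}, the two representations agree up to scalars and order. Thus $p$ and $p'$ separate $i,i'$, and $\{p,p'\}$ is decomposable. Exchanging the roles of rows and columns shows that $\{q,q'\}$ is decomposable as well.
\end{proof}

We call $f$ a \emph{binomial} if $f=\prod_{i\in\Omega}g_i+\prod_{i\in\Omega}h_i$ with $g_i,h_i\in\FF[x_i]$ of degree at most one.

\begin{Proposition}\label{prop:loose}
If $f$ has a split and all its splits are loose, then $f$ is a binomial.
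\end{Proposition}
\begin{proof}
Consider the representations $f=g_1\cdots g_d+h_1\cdots h_d$, where $S_1,\dots,S_d$ is a partition of $\Omega$ into nonempty sets and $g_k,h_k\in\FF[x_{S_k}]$ are multiaffine. A loose split provides one with $d=4$. Take one with $d$ maximal, and suppose that some part, say $S_1$, has at least two elements. Then $(S_1,\Omega\setminus S_1)$ is a split, and $\{g_2\cdots g_d,\ h_2\cdots h_d\}$ is a decomposable basis of its plane $\cQ$. By Lemma~\ref{lem:two} there is no other. As the split is loose, the corresponding basis $\{g_1,h_1\}$ of $\cP$ is decomposable. This contradicts the maximality of $d$.
\end{proof}

\section{The upper bound}\label{sec:count}

It remains to count in the two cases left by Proposition~\ref{prop:loose}, a binomial and a firm split. A \emph{weighted cycle} is a matrix whose digraph is a single directed cycle through all indices.

\begin{Lemma}\label{lem:cycle}
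Let $c\ne0$. The matrices with polynomial $\prod_ix_i+c$ are the weighted cycles of determinant $c$. They form one diagonal similarity class for each of the $n!$ cyclic orders of $\Omega$. For irreducible $M$, the polynomial $f_M$ is a binomial if and only if $M$ is a RAMPD transform of a weighted cycle, and then $N(M)=n!$.
\end{Lemma}
\begin{proof}
A matrix with polynomial $\prod_ix_i+c$ is nonsingular, so its digraph has a cycle, where loops count as cycles. A shortest cycle has no chords, so its vertex set carries a nonzero principal minor. This vertex set must be $\Omega$, and the matrix is a weighted cycle. The converse is clear. Two weighted cycles of equal determinant are diagonally similar exactly when they have the same digraph.

Let $f_M=\prod g_i+\prod h_i$ be irreducible. Then $g_i$ and $h_i$ are linearly independent, since otherwise $f_M$ would be free of $x_i$ or have a factor in $x_i$ alone. So $A,B,C,D$ can be chosen such that the substitution in \eqref{eq:moebius} takes $g_i$ to $x_i$ and $h_i$ to $1$. The right side of \eqref{eq:moebius} becomes $\prod_ix_i+1$. Hence $\det(BM+D)=1$, the transform $R$ is a weighted cycle, and Lemma~\ref{lem:moebius} applies. Conversely, \eqref{eq:moebius} takes binomials to binomials.
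\end{proof}

For matrices indexed by $S$ and $T$ together with one extra index each, define
\begin{equation}\label{eq:glue}
P=\begin{bmatrix}M_S&u\\ z^{\top}&0\end{bmatrix},\qquad
Q=\begin{bmatrix}0&v^{\top}\\ w&M_T\end{bmatrix},\qquad
P*Q=\begin{bmatrix}M_S&uv^{\top}\\ wz^{\top}&M_T\end{bmatrix}.
\end{equation}
If $y$ is the variable of the extra index, then $f_P=yp_1+p_0$ and $f_Q=yq_1+q_0$, where
\begin{alignat*}{2}
p_1&=\det(M_S+X[S]),&\qquad p_0&=-z^{\top}\adj(M_S+X[S])\,u,\\
q_1&=\det(M_T+X[T]),& q_0&=-v^{\top}\adj(M_T+X[T])\,w.
\end{alignat*}
The Schur complement of the first diagonal block in $P*Q+X$ is $M_T+X[T]+(p_0/p_1)wv^{\top}$. Hence
\begin{equation}\label{eq:gluedet}
f_{P*Q}=p_1q_1-p_0q_0 .
\end{equation}
Every matrix with the cut $(S,T)$ has the form $P*Q$. In particular, every cut is a split.

\begin{Lemma}\label{lem:glue}
Let $M$ be irreducible, let $(S,T)$ be a firm split of $f_M$, and write $M=P*Q$. Then $P$ and $Q$ are irreducible, and $*$ induces a bijection $\cF(P)\times\cF(Q)\to\cF(M)$.
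\end{Lemma}
\begin{proof}
By \eqref{eq:gluedet}, $p_0$ and $p_1$ are nonzero and coprime, so $f_P$ is irreducible. The same holds for $f_Q$.

Matrices $P',Q'$ with $f_{P'}=f_P$ and $f_{Q'}=f_Q$ have a zero diagonal entry at the extra index, and $f_{P'*Q'}=f_M$. Any diagonal similarity of $P'$ or $Q'$ can be normalized to have entry $1$ at the extra index, and then it induces a diagonal similarity of $P'*Q'$. So the map is well defined.

For surjectivity, let $f_{M'}=f_M$. By Proposition~\ref{prop:firm}, $M'=P'*Q'$ for some $P',Q'$, whose data we mark with primes. Equality of the principal minors gives $p_1'=p_1$ and $q_1'=q_1$. Hence $p_0'q_0'=p_0q_0\ne0$, so that $p_0'=\lambda p_0$ and $q_0'=q_0/\lambda$ for a scalar $\lambda$. Replacing $(u',v')$ by $(u'/\lambda,\lambda v')$ leaves $M'$ unchanged and makes $f_{P'}=f_P$ and $f_{Q'}=f_Q$.

For injectivity, let $(P',Q')$ and $(P'',Q'')$ have the same image. After diagonal similarities of $P''$ and $Q''$, we may assume $P'*Q'=P''*Q''$. The off-diagonal blocks are nonzero, so
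\[
u''=\lambda u',\qquad v''=v'/\lambda,\qquad w''=\mu w',\qquad z''=z'/\mu .
\]
From $p_0''=p_0'\ne0$ we get $\lambda=\mu$. Then $\diag(\lambda I,1)$ conjugates $P'$ to $P''$, and $\diag(1,\lambda I)$ conjugates $Q'$ to $Q''$.
\end{proof}

Let $\cJ_n$ be the set of numbers \eqref{eq:values}, the empty product being $1$. Its largest element is $n!$, because $(a+1)!\,(b+1)!\le(a+b+1)!$.

\begin{Theorem}\label{thm:main}
Let $M$ be an irreducible matrix of size $n+1\ge2$ over any field. Then $N(M)\in\cJ_n$, and in particular $N(M)\le n!$. For $n\ge3$, equality holds if and only if $M$ is a RAMPD transform of a weighted cycle. Otherwise $N(M)\le2\,(n-1)!$.
\end{Theorem}
\begin{proof}
We use induction on $n$. For $n=1$ the minors determine the diagonal and the nonzero product of the two other entries, so $N(M)=1$. Let $n\ge2$.

If $f_M$ has no split, then $M$ has no cut, and $N(M)\in\{1,2\}\subset\cJ_n$ by Theorem~\ref{thm:loewy}.

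If $f_M$ has a firm split $(S,T)$, then $N(M)=N(P)N(Q)$ by Lemma~\ref{lem:glue}. The sizes $|S|+1$ and $|T|+1$ are less than $n+1$, so $N(P)\in\cJ_{|S|}$ and $N(Q)\in\cJ_{|T|}$. Since $(|S|-1)+(|T|-1)=n-1$, their product lies in $\cJ_n$. It is at most $|S|!\,|T|!\le2\,(n-1)!$.

In the remaining case $f_M$ is a binomial by Proposition~\ref{prop:loose}, and $N(M)=n!$ by Lemma~\ref{lem:cycle}. That lemma also gives the statement on equality, since $2\,(n-1)!<n!$ for $n\ge3$.
\end{proof}

The proof computes $N(M)$. One cuts along firm splits for as long as possible. A binomial piece of size $d$ contributes a factor $(d-1)!$. Any other piece contributes $1$ if it is diagonally similar to its transpose, and $2$ if it is not.

\section{Products of elementary factors}\label{sec:prod}

Let $n\ge2$ and $\Omega=\{0,\dots,n\}$. For $1\le k\le n$, let $G_k$ be the identity matrix with its block in rows and columns $k-1,k$ replaced by
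\begin{equation}\label{eq:G}
\begin{bmatrix}a_k&b_k\\ c_k&d_k\end{bmatrix},\qquad b_kc_k\ne0 .
\end{equation}
For a permutation $\pi$ of $(1,\dots,n)$, put $M_\pi=G_{\pi_1}\cdots G_{\pi_n}$, and let $H=G_1\cdots G_n$. Factors with nonadjacent subscripts commute. So $M_\pi$ depends only on whether $G_k$ precedes $G_{k+1}$ for each $k$, which leaves at most $2^{n-1}$ products. The matrix $H$ is upper Hessenberg with $H_{k,k-1}=c_k$ and $H_{0n}=b_1\cdots b_n$, so it is irreducible. If some $b_kc_k$ were zero, all the products would be block triangular.

We use the order independence of \cite[Corollary~11.4]{BCL} in the following explicit form.

\begin{Lemma}\label{lem:minors}
For all $\pi$ and all $J\subset\Omega$ we have $\det M_\pi[J]=\prod_{k=1}^n\det G_k[J]$.
\end{Lemma}
\begin{proof}
By the Cauchy--Binet formula, $\det M_\pi[J]$ is the sum of $\prod_l\det G_{\pi_l}[J_{l-1},J_l]$ over all sequences of sets of equal size with $J_0=J_n=J$. In a nonzero term, the number $|J_l\cap\{0,\dots,k-1\}|$ can change only at the factor $G_k$. Since it returns to its initial value, it never changes. This holds for every $k$, so all $J_l$ equal $J$.
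\end{proof}

Divide $\{1,\dots,n-1\}$ into intervals, called \emph{runs}, by placing $k-1$ and $k$ in the same run exactly when $a_k=d_k=0$. Only the \emph{inner} factors $G_2,\dots,G_{n-1}$ enter this definition. Let $\cS$ be the group of permutation matrices that fix $0$ and $n$ and map each run to itself.

\begin{Theorem}\label{thm:prod}
Let the factors be as in \eqref{eq:G}, with runs of sizes $\ell_1,\dots,\ell_r$. A matrix has the principal minors of $H$ if and only if it is diagonally similar to $\Sigma M_\pi\Sigma^{\top}$ for some $\pi$ and some $\Sigma\in\cS$. Moreover
\[
N(H)=(\ell_1+1)!\cdots(\ell_r+1)!.
\]
\end{Theorem}
\begin{proof}
If $a_k=d_k=0$, then $\det G_k[J]=0$ whenever $J$ contains exactly one of $k-1,k$. So a set with a nonzero principal minor contains each run entirely or not at all, and it is fixed by $\cS$. By Lemma~\ref{lem:minors}, all $\Sigma M_\pi\Sigma^{\top}$ have the principal minors of $H$. We prove the rest by induction on $r$.

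\emph{One run.} Only $G_1$ acts on coordinate $0$. While $y=M_\pi v$ is computed, this factor receives some $(v_0,w)$ in coordinates $0,1$ and returns $(y_0,z)$, where
\[
w=(y_0-a_1v_0)/b_1,\qquad z=c_1v_0+d_1w .
\]
The linear map $(v_0,y_0)\mapsto(z,w)$ is invertible. It takes the graph of $M_\pi$ to the graph of the same product with the block of $G_1$ replaced by $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. This is a RAMPD transform that does not depend on $\pi$ and commutes with conjugation by $\cS$. We treat $G_n$ and coordinate $n$ in the same way. By Lemma~\ref{lem:moebius}, we may thus assume that all blocks \eqref{eq:G} are antidiagonal.

For $0\le k\le n-1$ and $\pi=(k+1,\dots,n,k,\dots,1)$, the product $M_\pi$ is now a weighted cycle with digraph
\[
0\to1\to\dots\to k\to n\to n-1\to\dots\to k+1\to0 .
\]
Every cyclic order of $\Omega$ arises from one of these by permuting $1,\dots,n-1$. Lemma~\ref{lem:cycle} gives both claims, since $\ell_1+1=n$.

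\emph{Several runs.} Choose $k$ with $2\le k\le n-1$ and $(a_k,d_k)\ne(0,0)$. Put $S=\{0,\dots,k-1\}$ and $T=\{k,\dots,n\}$. Sorting the sets $J$ in Lemma~\ref{lem:minors} according to $J\cap\{k-1,k\}$ gives
\[
f_H=\begin{bmatrix}x_{k-1}g&g'\end{bmatrix}
\begin{bmatrix}1&d_k\\ a_k&a_kd_k-b_kc_k\end{bmatrix}
\begin{bmatrix}x_kh\\ h'\end{bmatrix},
\]
with $g,g'\in\FF[x_0,\dots,x_{k-2}]$ and $h,h'\in\FF[x_{k+1},\dots,x_n]$. So $(S,T)$ is a split, and the outer vectors are decomposable bases of $\cP$ and $\cQ$. By Lemma~\ref{lem:two} there are no others. If the split were loose, the middle matrix would therefore be diagonal or antidiagonal. It is neither, so the split is firm.

Write $M_\pi=(E\oplus E')\,G_k\,(F\oplus F')$, where $E,F$ collect the factors with subscripts below $k$ and $E',F'$ those with subscripts above $k$. In the notation \eqref{eq:glue} we have $G_k=G_k'*G_k''$, where $G_k'$ and $G_k''$ are elementary factors with blocks
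\[
\begin{bmatrix}a_k&b_k\\ c_k&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&1\\ 1&d_k\end{bmatrix}
\]
in the last and in the first position respectively. It follows that $M_\pi=P_\pi*Q_\pi$ with
\[
P_\pi=(E\oplus1)\,G_k'\,(F\oplus1),\qquad Q_\pi=(1\oplus E')\,G_k''\,(1\oplus F').
\]
These are products of $k\ge2$ and of $n-k+1\ge2$ factors of the form \eqref{eq:G}. Their runs are the runs of $H$ in $S$ and in $T$ respectively. Any orders of the factors of the two pieces are induced by a single $\pi$, and $*$ commutes with permutations inside $S$ and inside $T$. Lemma~\ref{lem:glue} and the induction hypothesis finish the proof.
\end{proof}

Since $\sum\ell_j=n-1$, and $(\ell+1)!>2^\ell$ for $\ell\ge2$, we obtain a converse to the AMPD theorem.

\begin{Corollary}\label{cor:converse}
If no inner factor has $a_k=d_k=0$, then $N(H)=2^{n-1}$. The $2^{n-1}$ relative orders of neighbouring factors then correspond bijectively to the classes in $\cF(H)$. Otherwise $N(H)>2^{n-1}$, and some class contains none of the products $M_\pi$.
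\end{Corollary}

We can now show that Theorem~\ref{thm:main} cannot be improved.

\begin{Theorem}\label{thm:all}
For every field and every $n\ge1$, each element of $\cJ_n$ equals $N(M)$ for some irreducible $M$ of size $n+1$. Over $\CC$, this $M$ can be chosen Hermitian, and it can also be chosen unitary.
\end{Theorem}
\begin{proof}
The case $n=1$ is trivial. For $r\ge1$, Theorem~\ref{thm:prod} realizes the number \eqref{eq:values} in size $\ell_1+\dots+\ell_r+2\ge3$. By Theorem~\ref{thm:loewy}, an irreducible symmetric matrix of size $3$ with entries $0$ and $1$ realizes the value $1$. So it suffices to enlarge an irreducible $M$ of size at least $3$ by one without changing $N$.

Take $j\in\Omega$ with unit vector $e_j$, add a new index $k$, and put
\[
M^+=\begin{bmatrix}M&e_j\\ e_j^{\top}&0\end{bmatrix},\qquad\text{so that}\qquad
f_{M^+}=(x_jx_k-1)\,\partial_jf_M+x_k\,f_M|_{x_j=0}.
\]
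This matrix is irreducible, and $S=\{j,k\}$ defines a split. Because $\Delta_{jk}\bigl(\lambda(x_jx_k-1)+\mu x_k\bigr)=\lambda^2$, the plane $\cP$ has no decomposable basis, so the split is firm. With $u=z=e_j$ in \eqref{eq:glue}, the piece $P$ is symmetric of size $3$, and $Q$ is $M$ with the entry $M_{jj}$ set to zero. Hence $N(M^+)=1\cdot N(Q)=N(M)$.

Over $\CC$, use the unitary factors \eqref{eq:Gu} below, which allow any sequence of runs. A Cayley transform turns $H$ into a Hermitian matrix, the enlargement keeps it Hermitian, and a second Cayley transform makes it unitary. By Lemma~\ref{lem:moebius}, these transforms preserve $N$ and irreducibility.
\end{proof}

\begin{Remark}
If $M$ is a cyclic permutation matrix of size $3$, then $M^+$ has a cut and is not diagonally similar to a symmetric matrix. Yet $\cF(M^+)$ consists only of the classes of $M^+$ and of its transpose. This case is missing from the uniqueness criterion in Theorem~4.1 of the arXiv version of \cite{AA} that we consulted. We do not use that criterion.
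\end{Remark}

\section{Unitary factors and quadrature}\label{sec:orf}

From now on $\FF=\CC$. Let the blocks \eqref{eq:G} be
\begin{equation}\label{eq:Gu}
\begin{bmatrix}-\delta_k&\eta_k\\ \eta_k&\overline{\delta}_k\end{bmatrix},\qquad \delta_k\in\DD,\quad\eta_k=\sqrt{1-|\delta_k|^2},
\end{equation}
where $\DD$ is the open unit disk. A run of size $\ell\ge2$ now corresponds to a maximal string of $\ell-1$ zeros among the Szeg\H{o} parameters $\delta_2,\dots,\delta_{n-1}$. The poles are encoded in $\cA=\diag(0,\alpha_1,\dots,\alpha_n)$ with $\alpha_k\in\DD$. As in \cite{Vel,BCL}, a unitary matrix $U$ has the unitary transform
\[
\widetilde\zeta_\cA(U)=\eta_\cA^{-1}(U+\cA)(I+\cA^*U)^{-1}\eta_\cA,\qquad \eta_\cA=(I-\cA^*\cA)^{1/2}.
\]
Rational Szeg\H{o} formulas are computed from matrices of this kind \cite[Section~10]{BCL}. The nodes are the eigenvalues, and the weights are the masses of the spectral measure of $e_0$. The next theorem identifies all unitary matrices that could take the place of $H$ as the poles vary. No structure is assumed of them.

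\begin{Theorem}\label{thm:orf}
Let $n\ge2$, let the factors be as in \eqref{eq:Gu}, and let $U$ be unitary of size $n+1$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The matrices $\widetilde\zeta_\cA(U)$ and $\widetilde\zeta_\cA(H)$ have the same eigenvalues for all $(\alpha_1,\dots,\alpha_n)$ in some nonempty open subset of $\DD^n$.
\item[\rm(b)] For all $(\alpha_1,\dots,\alpha_n)\in\DD^n$, they have the same eigenvalues and the same spectral measure at each $e_k$.
\item[\rm(c)] $U=\Theta\Sigma M_\pi\Sigma^{\top}\Theta^*$ for some $\pi$, some $\Sigma\in\cS$ and some diagonal unitary $\Theta$.
\end{itemize}
If $\delta_2\cdots\delta_{n-1}\ne0$, then $\Sigma=I$ in {\rm(c)}.
\end{Theorem}
\begin{proof}
Assume (c). Then $f_U=f_H$, and by \eqref{eq:moebius} the two transforms have the same principal minors. The diagonal entries of a resolvent are quotients of characteristic polynomials of principal submatrices, so (b) follows. Clearly (b) implies (a).

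Assume (a). We have
\[
\det\bigl(\widetilde\zeta_\cA(U)-zI\bigr)=\frac{\det\bigl((I-z\cA^*)U+\cA-zI\bigr)}{\det(I+\cA^*U)},
\]
and likewise for $H$. After clearing denominators, (a) becomes a polynomial identity in $z$, $\alpha_k$ and $\overline\alpha_k$ on an open set. It therefore holds with the $\overline\alpha_k$ replaced by independent variables. Setting these to zero gives $\det(U+\cA-zI)=\det(H+\cA-zI)$. As $\cA-zI$ is now an arbitrary diagonal matrix, $f_U=f_H$. By Theorem~\ref{thm:prod}, $U=\Theta V\Theta^{-1}$ with $V=\Sigma M_\pi\Sigma^{\top}$ and $\Theta$ diagonal. Since $U$ and $V$ are unitary, $\Theta^*\Theta$ commutes with the irreducible matrix $V$. So it is scalar, and $\Theta$ can be rescaled to be unitary.
\end{proof}

Conjugating $M_\pi$ by $\Sigma$ amounts to permuting the entries of $\cA$. For fixed factors, the one freedom beyond reordering and phases is thus to permute the poles across vanishing Szeg\H{o} parameters.

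There is also a version for infinite matrices. Given $\delta_1,\delta_2,\ldots\in\DD$, let $\varepsilon_k$ record whether $G_{k+1}$ multiplies the product of the earlier factors from the left or from the right. The entries stabilize, and the limit $\cG_\varepsilon$ is a snake-shaped matrix \cite{CD}. The Hessenberg and CMV matrices are special cases.

\begin{Corollary}
Suppose that $\delta_k\ne0$ for all $k\ge2$. An infinite matrix $W=(W_{ij})_{i,j\ge0}$ has the same finite principal minors as the CMV matrix if and only if it is diagonally similar to some $\cG_\varepsilon$. The sequence $\varepsilon$ is then unique. No boundedness is required of the similarity.
\end{Corollary}
\begin{proof}
The leading submatrix of $\cG_\varepsilon$ of size $n+1$ is $M_\pi\Lambda$ or $\Lambda M_\pi$, with $\Lambda=\diag(1,\dots,1,-\delta_{n+1})$. These two matrices are diagonally similar. The first is the product of $G_1,\dots,G_{n-1},G_n\Lambda$ in the order given by $\varepsilon_1,\dots,\varepsilon_{n-1}$. So all $\cG_\varepsilon$ have the same principal minors.

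If $W$ has these minors too, then Corollary~\ref{cor:converse} applies to each of its leading submatrices and determines $\varepsilon_1,\dots,\varepsilon_{n-1}$. By uniqueness, these choices are compatible as $n$ grows, and they define $\varepsilon$. The diagonal similarity between corresponding leading submatrices of $W$ and $\cG_\varepsilon$ is unique once its first entry is $1$, by irreducibility. So the similarities are compatible as well.
\end{proof}

\section{Block diagonal perturbations}\label{sec:block}

One might hope to gain more by letting the entries of $M$ and $D$ be matrices. Let $M=(M_{ij})_{i,j=0}^n$ be a complex block matrix with square diagonal blocks, and let $\cD$ be the space of block diagonal matrices. Call $M$ \emph{block irreducible} if the digraph of its nonzero blocks is strongly connected. Let $N_\cD(M)$ count the matrices $M'$ with
\begin{equation}\label{eq:block}
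\det(M'+D)=\det(M+D)\qquad\text{for all }D\in\cD,
\end{equation}
up to similarity by matrices $\diag(t_0I,\dots,t_nI)$.

\begin{Theorem}\label{thm:block}
If $M$ is block irreducible, then $N_\cD(M)\le n!$, whatever the sizes of the blocks. If moreover all blocks have size $m\ge2$ and $M$ is block upper Hessenberg with invertible subdiagonal blocks, then $N_\cD(M)=1$.
\end{Theorem}
\begin{proof}
Some element of $M+\cD$ is irreducible as a scalar matrix. By Lemma~\ref{lem:irr}, $R=(M+D_0)^{-1}$ exists and has no zero entry for all $D_0$ in a nonempty Zariski open subset of $\cD$. Fix such a $D_0$. For $M'$ as in \eqref{eq:block}, put $R'=(M'+D_0)^{-1}$. Then $\det(I+R'Y)=\det(I+RY)$, and hence
\[
\tr(R'Y)^l=\tr(RY)^l,\qquad Y=\diag(Y_0,\dots,Y_n)\in\cD,\quad l\ge1.
\]
The case $l=1$ gives $R'_{ii}=R_{ii}$. The part of the case $l=2$ that is bilinear in $Y_i,Y_j$ gives $R'_{ij}\otimes R'_{ji}=R_{ij}\otimes R_{ji}$. Thus
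\[
R'_{ij}=\theta_{ij}R_{ij}\qquad\text{with scalars}\quad\theta_{ii}=1,\quad\theta_{ij}\theta_{ji}=1 .
\]
Select one index in each block, and let $\widehat R,\widehat R'$ be the resulting principal submatrices of size $n+1$. They are irreducible and have equal principal minors. The diagonal similarity class of $\widehat R'$ determines the $\theta_{ij}$ up to factors $t_i/t_j$. So it determines $M'$ up to the allowed similarities, which commute with $D_0$. Hence $N_\cD(M)\le N(\widehat R)\le n!$.

Now let $M$ be block Hessenberg as stated. For $i>j$, the leading term of the $(i,j)$ block of $(M+tI)^{-1}$ as $t\to\infty$ is $\pm t^{j-i-1}M_{i,i-1}\cdots M_{j+1,j}$. So we may choose $D_0$ such that also all $R_{ij}$ with $i>j$ are invertible. Take $i>j>k$, set $Y_a=u_av_a^{\top}$ for $a=i,j,k$, and put $\theta=\theta_{ij}\theta_{jk}\theta_{ki}$. The trilinear part of the case $l=3$ reads $\theta\tau+\theta^{-1}\tau'=\tau+\tau'$, where
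\[
\tau=(v_i^{\top}R_{ij}u_j)(v_j^{\top}R_{jk}u_k)(v_k^{\top}R_{ki}u_i),\qquad
\tau'=(v_i^{\top}R_{ik}u_k)(v_k^{\top}R_{kj}u_j)(v_j^{\top}R_{ji}u_i).
\]
If $\theta\ne1$, then $\tau'=\theta\tau$ as polynomials in the entries of the six vectors. The bilinear form $v_i^{\top}R_{ij}u_j$ has rank at least two, so it is an irreducible factor of $\tau$. But no factor of $\tau'$ displayed above involves both $v_i$ and $u_j$. Therefore $\theta=1$ for all triples. This gives $\theta_{ij}=\theta_{i0}/\theta_{j0}$, so $M'$ lies in the class of $M$.
\end{proof}

In particular, let the entries in \eqref{eq:G} be $m\times m$ matrices with $m\ge2$, and let $b_k,c_k$ be invertible. Then $H$ satisfies all the hypotheses. Any other order contains a maximal string $G_j,G_{j-1},\dots,G_{i+1}$, with $j-i\ge2$, that occurs from left to right. The $(j,i)$ block of that product is $c_j\cdots c_{i+1}\ne0$, so the product is not block upper Hessenberg. Thus no other order shares the determinants \eqref{eq:block} with~$H$.

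\section{Conclusion}

The order independence of AMPD spectra found in \cite{BCL} is best possible for irreducible products without antidiagonal inner factors: up to diagonal similarity, only the $2^{n-1}$ reorderings have the same spectra. Antidiagonal inner factors, which are vanishing Szeg\H{o} parameters in the unitary case, create further matrices. These products already reach the limit for all irreducible matrices of size $n+1$, where the count is always a product of factorials and never exceeds $n!$. For block irreducible complex matrices and block diagonal $D$ we proved the same bound, but we have not determined which values occur for prescribed block sizes.

\end{document}
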